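# The Exact Price of Negatives and Perturbations in Adversarial Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial contrastive learning (ACL), the loss on one training tuple depends on $D=kM$ scores, one for each of $k$ negative samples and $M$ perturbations. General bounds control this loss through $\ell_\infty$-covering numbers and lose several logarithms in $D$ and in the sample size $n$. We determine which of these logarithms are necessary. For every convex Lipschitz loss and every model class, the generalization gap exceeds the Rademacher complexity of the scores by a factor of at most $\mathcal O(\sqrt{\log n\,\log(nD)})$. This factor is optimal for $n\le D\le e^{\sqrt n}$. For classes with a strongly convex regularizer, it drops to $\sqrt{\log(nD)}$. For nonconvex Lipschitz losses, it can be as large as $\log n\,\sqrt{\log(nD)}$, so no argument based on Lipschitz continuity alone can prove our bound. For fast rates, the optimal factor is $\log n\,\log(nD)$. With $D=1$, this replaces the factor $\log^3 n$ of Srebro, Sridharan and Tewari by $\log^2 n$ for convex losses and shows that both remaining logarithms are needed.

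## 1 Introduction

ACL trains an encoder to keep an anchor closer to a positive sample than to $k$ negative samples, even after an adversary has perturbed the anchor. A basic question is how much data this requires, compared with estimating the mean of a single score.

Wen et al. (2024) give an answer that applies to all model classes. They replace the perturbation ball by a net of $M$ points and cover the score class in $\ell_\infty$ on all $nkM$ resulting triples. With $D=kM$, their bound multiplies a worst-case Rademacher complexity by $\log(nD)\log n$. They also obtain a fast rate up to polylogarithmic factors. These factors are large in ACL, because $\log M$ is of order $d\log n$ in dimension $d$.

The same covering argument is the standard tool for multi-output prediction and for smooth losses. It treats each accuracy level separately and pays $\log D$ at every one of them. We show that a convex loss pays $\log D$ only once, shared among all accuracy levels. Our contributions are the following.

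- We prove an $\ell_\infty$ contraction inequality for convex losses with factor $\sqrt{\log n\,\log(nD)}$. The factor is $\sqrt{\log(nD)}$ when the class has a strongly convex regularizer. The proof replaces covering numbers by a chain of randomized compressions.
- We prove an optimistic bound with factor $\log n\,\log(nD)$.
- We construct classes on which these bounds are attained. The same classes show that, for nonconvex losses, the best covering argument already has the optimal exponents.

| Rate | Setting | Reference | Factor |
|---|---|---|---|
| Slow | Lipschitz loss | Wen et al. (2024) | $\mathcal O(\log(nD)\log n)$ |
| Slow | Lipschitz loss | Rudelson and Vershynin (2006), with chaining | $\mathcal O(\log^{1/2+\alpha}(nD)\log n)$ |
| Slow | Lipschitz loss | **Theorem 4** | $\Omega(\sqrt{\log(nD)}\,\log n)$ |
| Slow | Convex loss | **Theorems 2, 4** | $\Theta(\sqrt{\log(nD)\log n})$ |
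| Slow | Linear scores | Zhang (2002), with chaining | $\mathcal O(\sqrt{\log(nD)}\,\log n)$ |
| Slow | Linear scores, convex loss | **Theorem 2, Remark 4** | $\Theta(\sqrt{\log(nD)})$ |
| Fast | Smooth loss, $D=1$ | Srebro et al. (2010) | $\mathcal O(\log^3 n)$ |
| Fast | Self-bounding loss | Reeve and Kabán (2020) | $\mathcal O(\log^3(nD))$ |
| Fast | Convex self-bounding loss | **Theorems 3, 4** | $\Theta(\log(nD)\log n)$ |

Table 1: The factor multiplying the complexity of the scores (slow rates) or its square (fast rates). Here $\alpha>0$ is arbitrary. The lower bounds assume $D\le e^{\sqrt n}$, and those for slow rates also assume $D\ge n$.

## 2 Related Work

**Contrastive and Adversarial Generalization.** Arora et al. (2019) give Rademacher bounds for contrastive learning, and Zou and Liu (2023) extend them to ACL. Both depend polynomially on $k$. Using $\ell_\infty$ covers, Lei et al. (2023) obtain logarithmic dependence on $k$, and Mustafa et al. (2022) obtain logarithmic dependence on $M$. Wen et al. (2024) combine these two analyses.

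**Contraction and Optimistic Rates.** Maurer (2016) proves a vector contraction inequality for the Euclidean norm. Foster and Rakhlin (2019) and Reeve and Kabán (2020) treat the $\ell_\infty$ norm. They combine the scheme of Srebro et al. (2010) with the entropy bound of Rudelson and Vershynin (2006). Aiyer et al. (2026) sharpen the asymptotics of that entropy bound, with constants that depend on the class. By Theorem 4(b), a better entropy bound cannot by itself yield our contraction inequality.

**Origins of the Techniques.** Lemma 2 concerns bagging [Breiman, 1996]. It is close in spirit to the stability analysis of Soloff et al. (2024) and to the robust learner of Montasser (2026). Its second part uses the martingale argument of Pisier (1975). Chaining with mutual information is due to Asadi et al. (2018), and the telescoping of information resembles the pinning lemma of Montanari (2008). At a single scale, our lower bounds follow the examples of Feldman (2016) and Auer and Ortner (2007). The new steps are the compression chain in the upper bound and the codes that join the scales in the lower bound.

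## 3 Adversarial Contrastive Learning

The letters $C,c$ denote positive universal constants, and $n\ge8$. Logarithms are natural unless a base is shown. We assume that suprema are measurable.

An encoder $f\in\mathcal F$ defines the score $g_f(\mathbf x,\mathbf x^+,\mathbf x^-)=f(\mathbf x)^T(f(\mathbf x^+)-f(\mathbf x^-))$. Write $\mathcal G=\{g_f:f\in\mathcal F\}$. Let $\Theta$ be a set of $M$ perturbations, and put $D=kM$. Norm balls are treated in Section 5. For a loss $\ell:\mathbb R^k\to\mathbb R_+$, the adversarial loss on a tuple $\mathbf t=(\mathbf x,\mathbf x^+,\mathbf x_1^-,\dots,\mathbf x_k^-)$ is

$$L_{\mathbf t}(g)=\max_{\boldsymbol\theta\in\Theta}\ell\big(\{g(\mathbf x+\boldsymbol\theta,\mathbf x^+,\mathbf x_j^-)\}_{j=1}^k\big).$$

We assume $L_{\mathbf t}(g)\le B$ for $g\in\mathcal G$. The $n$ training tuples are i.i.d. from an arbitrary distribution. The population and empirical means of $L_{\mathbf t}(g_f)$ are denoted by $\widetilde{\mathcal E}(f)$ and $\widetilde{\mathcal E}_n(f)$.

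**Definition 1** (Worst-case Rademacher complexity). *With independent uniform signs $\sigma_i$, and with repeated triples allowed,*

$$\mathfrak R_n(\mathcal G)=\sup_{z_1,\dots,z_n}\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_ig(z_i).$$

We assume $0<\mathfrak R_n(\mathcal G)<\infty$ and write $\kappa=3\sqrt n\,\mathfrak R_n(\mathcal G)$.

**Assumption 1.** *The loss $\ell$ is convex and $\xi$-Lipschitz with respect to $\|\cdot\|_\infty$.*

The hinge and logistic contrastive losses satisfy this assumption with $\xi=1$. Under it, $L_{\mathbf t}$ is a convex $\xi$-Lipschitz function of $D$ values of $g$. No convexity in the parameters of the encoder is required.

A sample restricts $\mathcal G$ to a subset of $\mathbb R^{nD}$. We write $h(z)$ for a coordinate of $h\in\mathbb R^{nD}$.

**Definition 2** (Regularizer). *A compact convex set $K\subset\mathbb R^{nD}$ has a regularizer of range $T>0$ if there is a continuous $\Psi:K\to[0,T]$ such that*

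$$\Psi\Big(\frac{h+h'}2\Big)\le\frac{\Psi(h)+\Psi(h')}2-\frac{\|h-h'\|_\infty^2}8\qquad\text{for all }h,h'\in K.$$

*We say that $\mathcal G$ has one if its restriction to every sample is contained in such a set.*

## 4 Theoretical Analysis for ACL

Section 4.1 gives the slow rates, Section 4.2 the fast rate, and Section 4.3 the lower bounds. Complete proofs appear in the Supplementary Material below.

### 4.1 The Generalization Error Bound

We first extend Definition 1 to weighted sums.

**Lemma 1.** *For $m\le n$, triples $z_1,\dots,z_m$ and $\alpha\in\mathbb R^m$,*

$$\mathbb E\sup_{g\in\mathcal G}\sum_{i=1}^m\sigma_i\alpha_ig(z_i)\le\kappa\|\alpha\|_2.$$

*In particular, $|g(z)-g'(z)|\le2\kappa$ for all $g,g'\in\mathcal G$.*

Let $K\subset\mathbb R^{nD}$ be compact and convex. A *constraint* is a convex function $\varphi$ that is 1-Lipschitz with respect to $\|\cdot\|_\infty$. A point $h$ satisfies it if $\varphi(h)\le0$. Fix a rule that maps each feasible finite set of constraints to a point of $K$ satisfying them.

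Given $\varphi_1,\dots,\varphi_m$, let $h_J$ be the output of the rule on $\{\varphi_i:i\in J\}$. The *bagged solution* $\hat h^{(m)}\in K$ is the average of $h_J$ over all $J\subseteq[m]$.

**Lemma 2.** *Let $\varphi_0,\varphi_1,\dots$ be i.i.d. constraints, all satisfied by a fixed $h\in K$.*

1. *If $K$ is the closed convex hull of the restriction of $\mathcal G$ and $m<n$, then*
$$\mathbb E\,\varphi_0(\hat h^{(m)})_+^2\le\frac{4\kappa^2}{m+1}.$$
2. *If $K$ has a regularizer $\Psi$ and the rule minimizes $\Psi$, then*
$$\mathbb E\,\varphi_0(\hat h^{(m)})_+^2\le\frac{8\big(\Psi(h)-\mathbb E\Psi(\hat h^{(m+1)})\big)}{m+1}.$$

Our main result applies Lemma 2 at geometrically decreasing sample sizes.

**Theorem 1** (Convex $\ell_\infty$ contraction). *For $i\in[n]$, let $L_i(g)$ be a convex function of $(g(z_{i1}),\dots,g(z_{iD}))$ that is $\xi$-Lipschitz with respect to $\|\cdot\|_\infty$. Then*

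$$\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{i=1}^n\sigma_iL_i(g)\le C\xi\sqrt{\log n\,\log(nD)}\;\mathfrak R_n(\mathcal G).$$

*If $\mathcal G$ has a regularizer of range $T$, the left side is also at most $C\xi\sqrt{T\log(nD)/n}$.*

**Remark 1.** *A subgradient of $L_i$ identifies a random coordinate that is responsible for the loss on tuple $i$. In ACL, this coordinate is a worst perturbation together with a hard negative. It is the same at every accuracy level and has entropy at most $\log D$. Each level of our chain pays only for the information about this coordinate that the coarser levels do not contain.*

**Theorem 2.** *Under Assumption 1, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$\widetilde{\mathcal E}(f)-\widetilde{\mathcal E}_n(f)\le C\xi\sqrt{\log n\,\log(nkM)}\;\mathfrak R_n(\mathcal G)+B\sqrt{\frac{\log(1/\delta)}{2n}}.$$

*If $\mathcal G$ has a regularizer of range $T$, the first term may be replaced by $C\xi\sqrt{T\log(nkM)/n}$.*

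**Remark 2.** *The complexity is evaluated at sample size $n$. Wen et al. (2024) use $\sqrt D$ times a complexity at sample size $nD$. The two quantities are comparable when $\mathfrak R_m(\mathcal G)$ is of order $m^{-1/2}$. If it decays at a slower polynomial rate, theirs can be polynomially larger in $D$.*

### 4.2 The Optimistic Generalization Bound

For fast rates we use the self-bounding condition of Reeve and Kabán (2020). The logistic contrastive loss satisfies it with $\lambda=1$.

**Assumption 2.** *The loss $\ell$ is convex, and for some $\lambda>0$ and all $\boldsymbol\tau,\boldsymbol\tau'$,*

$$|\ell(\boldsymbol\tau)-\ell(\boldsymbol\tau')|\le\lambda\max\{\ell(\boldsymbol\tau),\ell(\boldsymbol\tau')\}^{1/2}\|\boldsymbol\tau-\boldsymbol\tau'\|_\infty .$$

Write $P$ and $P_n$ for the population and empirical distributions of $\mathbf t$. We first control a single level of the loss.

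**Lemma 3.** *Let Assumption 2 hold and fix $r>0$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*

$$P\big(L_{\mathbf t}(g)\ge2r\big)\le16P_n\big(L_{\mathbf t}(g)>r\big)+\frac Cn\Big[\Big(1+\frac{\lambda^2\kappa^2}r\Big)\log(nD)+\log\frac1\delta\Big].$$

**Theorem 3.** *Under Assumption 2, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

$$\widetilde{\mathcal E}(f)\le C\Big[\widetilde{\mathcal E}_n(f)+\lambda^2\log n\,\log(nkM)\,\mathfrak R_n^2(\mathcal G)+\frac{B\log(nkM/\delta)}n\Big].$$

**Remark 3.** *The empirical risk carries a constant larger than one. The theorem is therefore intended for encoders that fit the sample, or nearly do, which is where the $1/n$ rate applies.*

### 4.3 Matching Lower Bounds

The hard class has $N$ scales. An adversary can exploit all of them at once, whereas a fixed set of inputs can exploit only about one.

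Fix integers $b\ge N\ge1$. For $s\in[N]$, put $m_s=4^{N+s}$ and $a_s=m_s^{-1/2}$. A *block* is a pair $(s,i)$ with $i\in[m_s]$. An index $\omega$ assigns a symbol $\omega_{s,i}\in\{0,1\}^b$ to every block. Its restriction to the first $r$ scales is the *prefix* $\omega_{\le r}$.

**Lemma 4.** *There are a universal constant $C_0$, a set $\mathcal A$ of addresses with $2^b|\mathcal A|\le2^{C_0b}$, and maps $\mathrm{ad}_{s,i}$ from prefixes to $\mathcal A$ with the following property. The functions*

$$f_\omega(s,i,y,\alpha)=a_s\,\mathbf 1\{y=\omega_{s,i},\ \alpha=\mathrm{ad}_{s,i}(\omega_{\le s-1})\}$$

*form a class whose worst-case Rademacher complexity is at most $C/\sqrt n$ for every $n$.*

**Theorem 4.** *Let $n\ge C$ and $D\le e^{\sqrt n}$. In each case below, there are a class of scalar encoders with $\mathfrak R_n(\mathcal G)\le C/\sqrt n$ and a distribution of tuples, with $B\le2$, for which the stated bound holds.*

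*(a) Let $D\ge n$, $k=1$ and $M=D$. For the hinge loss,*
$$\mathbb E\sup_f\big(\widetilde{\mathcal E}(f)-\widetilde{\mathcal E}_n(f)\big)\ge c\sqrt{\frac{\log n\,\log(nD)}n}.$$

*(b) Let $D\ge n$, $k=D$ and $M=1$. For a certain 2-Lipschitz loss,*
$$\mathbb E\sup_f\big(\widetilde{\mathcal E}(f)-\widetilde{\mathcal E}_n(f)\big)\ge c\log n\sqrt{\frac{\log(nD)}n}.$$

*(c) Let $k=1$ and $M=D\ge1$. For $\ell(\tau)=(-\tau)_+^2$, which satisfies Assumption 2 with $\lambda=2$,*
$$\mathbb E\sup\{\widetilde{\mathcal E}(f):\widetilde{\mathcal E}_n(f)=0\}\ge c\,\frac{\log n\,\log(nD)}n.$$

**Remark 4.** *The second bound of Theorem 1 is also attained for $n\le D\le e^{\sqrt n}$. With $N=1$, every $f_\omega$ is a Euclidean unit vector, so half the squared norm is a regularizer of range $1/2$. The computation for part (a) then gives a deviation of order $\sqrt{\log D/n}$.*

## 5 Explicit Bounds for Hypothesis Classes

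We now let the adversary range over an $\ell_r$ ball of radius $\varepsilon$ in $\mathbb R^d$. As in Wen et al. (2024), each score is assumed to be $\eta$-Lipschitz in the perturbation. Put

$$\Lambda=\log(nk)+d\log(1+2n\eta\varepsilon).$$

**Theorem 5.** *Theorems 2 and 3 hold for the ball with $\Lambda$ in place of $\log(nkM)$, after adding $\xi/n$ and $2\lambda^2/n^2$, respectively. Conversely, let $n\ge C$ and $C\le d\le n^{1/4}$. There is an instance with the hinge loss, $r=\infty$, $k=1$, $\eta\varepsilon\le1$ and $\mathfrak R_n(\mathcal G)\le C/\sqrt n$ whose expected uniform gap is at least $c\sqrt d\,\log n/\sqrt n$.*

In this regime, a Lipschitz attack therefore costs a worst-case factor of $\Theta(\sqrt d\log n)$. The corresponding factor in Wen et al. (2024) is $d\log^2n$.

In the two examples below, all inputs, perturbed or not, have Euclidean norm at most $B_x$.

### 5.1 Linear Hypothesis Class

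Let $f(\mathbf x)=W\mathbf x$ with $\|W\|_F\le R$. A score is the inner product of $A=W^TW$ with a matrix of Frobenius norm at most $2B_x^2$. Take $K$ to be the image of the ball $\|A\|_F\le R^2$. Let $\Psi(h)$ be the minimum of $2B_x^4\|A\|_F^2$ over the preimages of $h$. This is a regularizer of range $2B_x^4R^4$, so the complexity term in the generalization gap is

$$C\xi R^2B_x^2\sqrt{\Lambda/n}.$$

### 5.2 Multi-layer Neural Network

Consider ReLU encoders of depth $L$ and output dimension $d'$, with $\|W_l\|_F\le B_l$. Put $\Pi=\prod_lB_l$. Apply the inequality of Maurer (2016), and then the bound of Golowich et al. (2018) to each output coordinate. This gives $\mathfrak R_n(\mathcal G)\le Cd'B_x^2\Pi^2\sqrt{L/n}$. The complexity terms in the slow and fast rates are then

$$C\xi d'B_x^2\Pi^2\sqrt{\frac{L\Lambda\log n}n}\qquad\text{and}\qquad C\lambda^2d'^2B_x^4\Pi^4\,\frac{L\Lambda\log n}n .$$

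## 6 Conclusions

We have determined, up to universal constants, the worst-case cost of negatives and perturbations for convex losses. The slow-rate factor is sharp for $n\le D\le e^{\sqrt n}$, and the fast-rate factor is sharp for all $D\le e^{\sqrt n}$. The lower bounds concern uniform convergence over specially constructed classes. They do not exclude better guarantees for a particular architecture or algorithm. We leave open the exact slow-rate factor when $\log D=o(\log n)$.

## References

[Aiyer et al., 2026] S. Aiyer, Y. Mansour, S. Moran, H. Shao, and T. Waknine. Scale-sensitive shattering: Learnability and evaluability at optimal scale. arXiv:2605.13684.

[Arora et al., 2019] S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, and N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. *ICML*.

[Asadi et al., 2018] A. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*.

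[Auer and Ortner, 2007] P. Auer and R. Ortner. A new PAC bound for intersection-closed concept classes. *Machine Learning*, 66.

[Breiman, 1996] L. Breiman. Bagging predictors. *Machine Learning*, 24.

[Feldman, 2016] V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*.

[Foster and Rakhlin, 2019] D. Foster and A. Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468.

[Golowich et al., 2018] N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. *COLT*.

[Lei et al., 2023] Y. Lei, T. Yang, Y. Ying, and D.-X. Zhou. Generalization analysis for contrastive representation learning. *ICML*.

[Maurer, 2016] A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*.

[Montanari, 2008] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19.

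[Montasser, 2026] O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514.

[Mustafa et al., 2022] W. Mustafa, Y. Lei, and M. Kloft. On the generalization analysis of adversarial learning. *ICML*.

[Pisier, 1975] G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20.

[Reeve and Kabán, 2020] H. Reeve and A. Kabán. Optimistic bounds for multi-output learning. *ICML*.

[Rudelson and Vershynin, 2006] M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Annals of Mathematics*, 164.

[Soloff et al., 2024] J. Soloff, R. Barber, and R. Willett. Bagging provides assumption-free stability. *JMLR*, 25.

[Srebro et al., 2010] N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*.

[Wen et al., 2024] W. Wen, H. Li, T. Gong, and H. Chen. Towards sharper generalization bounds for adversarial contrastive learning. *IJCAI*.

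[Zhang, 2002] T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2.

[Zou and Liu, 2023] X. Zou and W. Liu. Generalization bounds for adversarial contrastive learning. *JMLR*, 24.

## Supplementary Material

We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. Two elementary facts are used. First, Pinsker's inequality and subadditivity of entropy show that a law $\nu$ on $\{\pm1\}^n$ with mean $e$ satisfies

$$\|e\|_2^2\le2\,\mathrm{KL}(\nu\,\|\,\text{uniform}).\tag{1}$$

Second, comparison with the distribution $2^{-|v|}/3$ shows that an integer-valued random variable $V$ satisfies

$$\mathsf H(V)\le2+\mathbb E|V|.\tag{2}$$

### A Proofs for Section 4.1

**Proof of Lemma 1.** We use a standard replication argument. Assume $\alpha_i\ge0$ and $\|\alpha\|_2=1$. Repeat $z_i$ exactly $n_i=\lceil n\alpha_i^2\rceil$ times, which gives at most $2n$ triples. Unnormalized Rademacher averages are subadditive in the sample and do not decrease when triples are added. The unnormalized average on this sample is therefore at most $2n\mathfrak R_n(\mathcal G)$.

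The sum $S_i$ of the signs attached to $z_i$ is symmetric. Khintchine's inequality gives $\mathbb E|S_i|\ge\sqrt{n_i/2}\ge\alpha_i\sqrt{n/2}$. By Jensen's inequality and monotonicity in the coefficients,

$$\sqrt{n/2}\;\mathbb E\sup_g\sum_i\sigma_i\alpha_ig(z_i)\le2n\mathfrak R_n(\mathcal G).$$

This proves the first claim, since $2\sqrt2<3$. The second claim is the case $m=1$. ∎

**Proof of Lemma 2.** Fix $\varphi_0,\dots,\varphi_m$. Draw signs $\sigma_0,\dots,\sigma_m$ and set $J=\{i:\sigma_i=-1\}$. Define

$$h_i^\pm=\mathbb E_\sigma[h_J\mid\sigma_i=\pm1],\qquad u_i=\|\mathbb E_\sigma\,\sigma_ih_J\|_\infty=\tfrac12\|h_i^+-h_i^-\|_\infty.$$

Convexity gives $\varphi_i(h_i^-)\le0$, so $\varphi_i(h_i^+)_+\le2u_i$. The point $h_i^+$ is the bagged solution of all the constraints except $\varphi_i$. By exchangeability,

$$\mathbb E\,\varphi_0(\hat h^{(m)})_+^2\le\frac4{m+1}\,\mathbb E\sum_iu_i^2.$$

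For part 1, choose a coordinate $z_i$ and a sign $\zeta_i$ such that $u_i=\zeta_i\mathbb E_\sigma\sigma_ih_J(z_i)$. Lemma 1 extends to the closed convex hull, and so

$$\|u\|_2^2=\mathbb E_\sigma\sum_i\sigma_i\zeta_iu_ih_J(z_i)\le\kappa\|u\|_2 .$$

For part 2, reveal the signs one at a time. The Doob martingale of $h_J$ has increments $\sigma_i\Delta_i$, where $\Delta_i$ is predictable and $\mathbb E_\sigma\Delta_i=\mathbb E_\sigma\sigma_ih_J$. Applying Definition 2 at each step gives

$$\sum_iu_i^2\le\sum_i\mathbb E_\sigma\|\Delta_i\|_\infty^2\le2\big(\mathbb E_\sigma\Psi(h_J)-\Psi(\mathbb E_\sigma h_J)\big).$$

Finally, $\Psi(h_J)\le\Psi(h)$, and $\mathbb E_\sigma h_J$ has the law of $\hat h^{(m+1)}$. ∎

**Proof of Theorem 1.** Assume $\xi=1$ and put $N=\lfloor\log_4(n/2)\rfloor$. We prove both statements together.

- In the *general case*, $K$ is the closed convex hull of the restriction of $\mathcal G$, and we set $T=N\kappa^2$.
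- In the *regularized case*, $K$, $\Psi$ and $T$ are given, and the rule in Lemma 2 minimizes $\Psi$.

Let $g=g_\sigma$ maximize $\sum_i\sigma_iL_i$ over $K$. It suffices to show

$$\mathbb E\sum_i\sigma_iL_i(g)\le C\sqrt{nT(N+\log D)}.\tag{3}$$

All random variables below take finitely many values. For a real random variable, $\|\cdot\|$ denotes its $L_2$ norm.

*Step 1: A random coordinate.* A subgradient of $L_i$ at $g$ has $\ell_1$ norm at most one. Choose a probability vector $p_i(\sigma)$ on $[D]$ that dominates its absolute values. Then

$$L_i(g)-L_i(h)\le\sum_jp_{ij}(\sigma)\,|g(z_{ij})-h(z_{ij})|\qquad\text{for all }h.\tag{4}$$

A *probe* is a pair $X=(i,j)$, where $i$ is uniform on $[n]$ and independent of $\sigma$, and $j$ is drawn from $p_i(\sigma)$. Write $h(X)=h(z_{ij})$ and $L_X=L_i$.

*Step 2: The chain.* We construct messages $Y_{N+1},Y_N,\dots,Y_0$, in this order. Each message $Y_s$ determines a point $h_s\in K$. Start with $Y_{N+1}=\sigma$ and $h_{N+1}=g$.

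For $s=N,\dots,1$, put $\rho_s=2^{-s}\sqrt{T/N}$. Let $m_s\in[4^s,2\cdot4^s)$ be a deterministic integer, specified in Step 3. Given $Y_{s+1}$, draw $m_s$ independent probes from the conditional law of $X$ given $Y_{s+1}$. For each such probe $x$, record $(x,A,A')$, where

$$A=\lfloor h_{s+1}(x)/\rho_s\rfloor,\qquad A'=\lfloor L_x(h_{s+1})/\rho_s\rfloor.$$

The list of records is $Y_s$. Each record defines the constraint

$$\varphi(h)=\max\{|h(x)-\rho_sA|,\ L_x(h)-\rho_sA'\}-\rho_s,$$

which $h_{s+1}$ satisfies. Let $h_s$ be the bagged solution of these constraints. Finally, let $Y_0$ be constant and let $h_0\in K$ be fixed.

From now on, $X$ denotes a probe that is conditionally independent of the messages given $\sigma$. Thus $X,Y_{N+1},Y_N,\dots,Y_0$ is a Markov chain.

*Step 3: Accuracy.* Define

$$E_s=\max\{|h_s(X)-h_{s+1}(X)|,\ L_X(h_s)-L_X(h_{s+1})\}.$$

Let $s\ge1$. Given $Y_{s+1}$, the probe $X$ is an independent copy of the probes recorded in $Y_s$. If $\varphi_0$ is its constraint, then $E_s\le\varphi_0(h_s)_++2\rho_s$. We claim that

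$$\sum_{s=0}^N4^s\|E_s\|^2\le CT.\tag{5}$$

The terms involving $\rho_s$ contribute $\mathcal O(T)$. So does $E_0$, because $K$ has $\ell_\infty$ diameter $\mathcal O(\sqrt T)$ by Lemma 1 or Definition 2.

In the general case, take $m_s=4^s$. Lemma 2(1), applied conditionally on $Y_{s+1}$, gives $4^s\|\varphi_0(h_s)_+\|^2\le4\kappa^2$. This proves (5).

In the regularized case, let $\hat h^{(m)}$ be the solution obtained from $m$ records at step $s$. Put

$$v_m=\mathbb E\Psi(h_{s+1})-\mathbb E\Psi(\hat h^{(m)})\in[0,T].$$

Some $m_s\in[4^s,2\cdot4^s)$ satisfies $v_{m_s+1}-v_{m_s}\le4^{-s}T$. With this choice, Lemma 2(2) gives

$$4^s\|\varphi_0(h_s)_+\|^2\le8\big(\mathbb E\Psi(h_{s+1})-\mathbb E\Psi(h_s)+4^{-s}T\big).$$

The sum over $s$ telescopes, which again proves (5).

Put $U_s=\sum_{t=s}^NE_t$ and $c_s=2^s\|U_s\|$. We have $c_s\le\sum_{t\ge s}2^{s-t}\cdot2^t\|E_t\|$. Young's convolution inequality and (5) therefore give

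$$\sum_{s=0}^Nc_s^2\le CT.\tag{6}$$

By telescoping, $|g(X)-h_s(X)|\le U_s$ and $L_X(h_s)-L_X(g)\le U_s$. By (4), $L_X(g)-L_X(h_s)$ is at most the conditional expectation of $U_s$ given $i$ and all the messages. Hence $\|L_X(g)-L_X(h_s)\|\le2\|U_s\|$. For $s<t\le N+1$, it follows that

$$\|h_t(X)-h_s(X)\|\le2^{-s}c_s,\qquad\|L_X(h_t)-L_X(h_s)\|\le4\cdot2^{-s}c_s.\tag{7}$$

*Step 4: Information.* Let $I_s=\mathsf I(Y_{s+1};Y_s)$ and $w_s=\mathsf I(X;Y_s)$. Then $I_0=0$. By data processing, and because $i$ is independent of $\sigma$,

$$0=w_0\le w_1\le\dots\le w_{N+1}\le\log D.$$

Fix $s\in[N]$. Draw $\widetilde Y$ from the conditional law of $Y_{s-1}$ given $Y_{s+1}$, conditionally independently of everything else. Let $\tilde h$ be the point that $\widetilde Y$ determines. Then

$$I_s\le\mathsf I(Y_{s+1};\widetilde Y)+\mathsf I(Y_{s+1};Y_s\mid\widetilde Y).$$

The first term equals $\mathsf I(Y_{s+1};Y_{s-1})$, which is at most $I_{s-1}$. The records in $Y_s$ are conditionally i.i.d. given $(Y_{s+1},\widetilde Y)$. Writing $(x,A,A')$ for one record, the second term is therefore at most

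$$m_s\big[\mathsf I(Y_{s+1};x\mid\widetilde Y)+\mathsf H(A\mid x,\widetilde Y)+\mathsf H(A'\mid x,\widetilde Y)\big].$$

The triple $(x,Y_{s+1},\widetilde Y)$ has the law of $(X,Y_{s+1},Y_{s-1})$. The mutual information in the bracket thus equals $w_{s+1}-w_{s-1}$.

To bound the two entropies, apply (2) to $A-\lfloor\tilde h(x)/\rho_s\rfloor$ and to $A'-\lfloor L_x(\tilde h)/\rho_s\rfloor$. By (7), each entropy is at most $C(1+c_{s-1}\sqrt{N/T})$. Consequently,

$$I_s\le I_{s-1}+m_s\gamma_s,\qquad\text{where}\quad\gamma_s=w_{s+1}-w_{s-1}+C\big(1+c_{s-1}\sqrt{N/T}\big).$$

The differences of the $w_s$ telescope. Together with (6) and the Cauchy–Schwarz inequality, this gives $\sum_s\gamma_s\le2\log D+CN$.

Set $I_{N+1}=n$, and note that $n<8\cdot4^N$. Since $I_s\le2\sum_{t\le s}4^t\gamma_t$ for $s\le N$, we obtain

$$\sum_{s=1}^{N+1}4^{-s}I_s\le C(N+\log D).\tag{8}$$

*Step 5: Chaining.* Let $e_s=\mathbb E[\sigma\mid Y_s]$. For $s\le N$, (1) and data processing give $\mathbb E\|e_s\|_2^2\le2I_s$. The same inequality is trivial for $s=N+1$. By the Markov property, $\mathbb E[\sigma\mid Y_{s+1},Y_s]=e_{s+1}$. Since $h_0$ is fixed,

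$$\mathbb E\sum_i\sigma_iL_i(g)=\sum_{s=0}^N\mathbb E\sum_i(e_{s+1})_i\big(L_i(h_{s+1})-L_i(h_s)\big)\le\sum_{s=0}^N\sqrt{2I_{s+1}}\cdot4\sqrt n\,2^{-s}c_s.$$

The last step uses the Cauchy–Schwarz inequality, (7), and the fact that the index $i$ of $X$ is uniform and independent of the messages. One more application of Cauchy–Schwarz, with (6) and (8), proves (3). ∎

**Proof of Theorem 2.** By symmetrization, the expected uniform gap is at most twice the bound of Theorem 1. McDiarmid's inequality gives the confidence term. ∎

### B Proofs for Section 4.2

**Proof of Lemma 3.** By Assumption 2, subgradients of $\ell$ at $\boldsymbol\tau$ have $\ell_1$ norm at most $\lambda\sqrt{\ell(\boldsymbol\tau)}$. Apply this at a maximizing perturbation. For each $\mathbf t$ and $g$, we obtain a distribution $p_{\mathbf t,g}$ on the $D$ triples of $\mathbf t$ such that

$$L_{\mathbf t}(g')\ge L_{\mathbf t}(g)-\lambda\sqrt{L_{\mathbf t}(g)}\;\mathbb E_{z\sim p_{\mathbf t,g}}|g(z)-g'(z)|\qquad\text{for all }g'.\tag{9}$$

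Put $\rho=\sqrt r/(32\lambda)$ and $m=\lceil4\kappa^2/\rho^2\rceil$. If $m>n$, the lemma is trivial for a large enough $C$. Assume $m\le n$ and put $H=m\log(6n^2D)$.

Fix $n$ pairs of tuples. Uniform signs $\sigma$ designate one member of each pair as a training tuple and the other as a ghost tuple. For $q\in[n]$, let $\mathcal B_q$ be the event that some $g\in\mathcal G$ has both of the following properties:

- its loss is at least $2r$ on at least $q$ ghost tuples;
- its loss exceeds $r$ on at most $q/8$ training tuples.

We claim that

$$\Pr(\mathcal B_q)\le e^{H-q/8}.\tag{10}$$

Suppose that $\mathcal B_q$ is nonempty, and draw $\sigma$ uniformly from it. Choose a corresponding $g=g_\sigma$ and a set $Q=Q_\sigma$ of $q$ indices whose ghost tuples have loss at least $2r$. Let $\mu$ be the average of $p_{\mathbf t,g}$ over these ghost tuples.

Let $Y$ list $m$ independent triples $z$ drawn from $\mu$, each with the label $\lfloor g(z)/\rho\rfloor$. There are at most $2nD$ possible triples. By Lemma 1, each has at most $2\kappa/\rho+2\le3n$ possible labels. Thus $\mathsf H(Y)\le H$.

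Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $Y$, and put $g'=g_{\sigma'}$. Then $|g-g'|\le\rho$ on the listed triples. Conditionally on $\sigma$, apply symmetrization and scalar contraction to the class $\{|g-g''|:g''\in\mathcal G\}$. With Lemma 1, this gives

$$\mathbb E\,\mathbb E_{z\sim\mu}|g(z)-g'(z)|\le\rho+\frac{2\kappa}{\sqrt m}\le\frac{\sqrt r}{16\lambda}.$$

By Markov's inequality, the expected number of indices in $Q$ at which the expectation in (9) exceeds $\sqrt r/(2\lambda)$ is at most $q/8$. At every other index in $Q$, (9) shows that $g'$ has loss at least $2r(1-1/\sqrt8)>r$ on the ghost tuple of $\sigma$. At most $q/8$ of these tuples are training tuples under $\sigma'$. Therefore

$$\mathbb E\sum_{i\in Q}\sigma_i\sigma_i'\ge q/2.$$

Let $e=\mathbb E[\sigma\mid Y]$. The left side above equals $\mathbb E\sum_{i\in Q}\sigma_ie_i$, so $\mathbb E\|e\|_2^2\ge q/4$. On the other hand, (1) gives

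$$\mathbb E\|e\|_2^2\le2\big(\mathsf I(\sigma;Y)+\log(1/\Pr(\mathcal B_q))\big).$$

Since $\mathsf I(\sigma;Y)\le H$, this proves (10).

Now suppose that, on the training sample, some $g$ satisfies

$$x:=nP\big(L_{\mathbf t}(g)\ge2r\big)\ge\max\{16nP_n(L_{\mathbf t}(g)>r),\ 2q_0,\ 16\}.$$

By Chebyshev's inequality, with probability at least $1/2$ an independent ghost sample has at least $x/2$ tuples of loss at least $2r$. In that case $\mathcal B_{\lceil x/2\rceil}$ occurs. The probability that such a $g$ exists is therefore at most $2\sum_{q\ge q_0}e^{H-q/8}\le18e^{H-q_0/8}$. Take $q_0=8(H+\log(18/\delta))$. ∎

**Proof of Theorem 3.** Put $r_0=B/n$, and let $r$ range over the numbers $2^jr_0\le B$ with $j\ge0$. There are at most $1+\log_2n$ such levels, and their sum is at most $2B$. For $0\le u\le B$,

$$u\le2r_0+\sum_r2r\,\mathbf 1\{u\ge2r\},\qquad\sum_rr\,\mathbf 1\{u>r\}\le2u.$$

Apply Lemma 3 at every level with failure probability $\delta/(1+\log_2n)$. Multiply by $2r$, sum over the levels, and use $\kappa^2=9n\mathfrak R_n^2(\mathcal G)$. ∎

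### C Proofs for Sections 4.3 and 5

**Proof of Lemma 4.** Below, $v$ ranges over powers of two.

*Step 1: Addresses.* For $2\le v<s$, put $\beta=1/(4v^{16})$. Assign to each prefix $\omega_{\le s-v}$ a word in $[A_v]^{m_s}$, so that distinct prefixes agree in at most $\beta m_s$ positions.

Random words show that this is possible. There are at most $2^{4bm_s4^{-v}}$ pairs of prefixes, and a given pair fails with probability at most $(e/(\beta A_v))^{\beta m_s}$. It therefore suffices to take $A_v>(e/\beta)\,2^{4b4^{-v}/\beta}$, which allows

$$\log_2A_v\le16b\,v^{16}4^{-v}+C\log v.$$

The address of block $(s,i)$ consists of the $i$-th letters of these words, one for each $v$. Letters with $s\le v<N$ are set to 1. Summing over $v$ gives $\log_2|\mathcal A|\le Cb+C\log^2N\le Cb$.

*Step 2: Short lists.* Fix a sample of $n$ points. Let $n_z$, $n_{s,i}$ and $n_s$ count the sample points that equal $z$, that lie in block $(s,i)$, and that lie in scale $s$, respectively.

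Let $2\le v<s$. Call a point $z$ of block $(s,i)$ *$v$-heavy* if $n_z>v^{-8}n_{s,i}$, and *$v$-light* otherwise. Each block has fewer than $v^8$ heavy points. Call a prefix $\omega_{\le s-v}$ *$(s,v)$-listed* if, in more than $v^{-4}m_s$ blocks, its letter equals the $v$-letter of some heavy point.

Fewer than $4v^{12}$ prefixes are $(s,v)$-listed. Otherwise, by Bonferroni's inequality, $4v^{12}$ of them would cover at least

$$4v^{12}\cdot v^{-4}m_s-\tfrac12(4v^{12})^2\beta m_s=2v^8m_s$$

pairs consisting of a block and a heavy letter. There are fewer than $v^8m_s$ such pairs. Over all $(s,v)$, at most $4N^{14}$ prefixes are thus listed.

*Step 3: One scale.* Let $S_z$ be the sum of the signs attached to the copies of $z$. Let $z_{s,i}(\omega)$ be the unique point of block $(s,i)$ at which $f_\omega$ is nonzero. The contribution of scale $s$ to the Rademacher sum is

$$\Gamma_s(\omega)=a_s\sum_iS_{z_{s,i}(\omega)}.$$

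It depends only on $\omega_{\le s}$. By Cauchy–Schwarz, $\Gamma_s(\omega)^2\le V_{s,1}:=\sum_zS_z^2$, where $z$ ranges over scale $s$.

If $\omega_{\le s-v}$ is not $(s,v)$-listed, then $z_{s,i}(\omega)$ is heavy in at most $v^{-4}m_s$ blocks. Applying Cauchy–Schwarz to the light and heavy terms separately gives

$$\Gamma_s(\omega)^2\le V_{s,v}:=2\sum_i\ \max_{z\text{ light in }(s,i)}S_z^2+2v^{-4}\sum_zS_z^2 .$$

Since $\mathbb ES_z^4\le3n_z^2$, the maximum in block $(s,i)$ has expectation at most

$$\Big(3\sum_{z\text{ light}}n_z^2\Big)^{1/2}\le\sqrt3\,v^{-4}n_{s,i}.$$

Hence $\mathbb EV_{s,v}\le6v^{-4}n_s$. This also holds for $v=1$.

*Step 4: All scales.* Given $\omega$, let $r$ be the length of its longest listed prefix, with $r=0$ if there is none. The sum $\sum_{s\le r}\Gamma_s(\omega)$ is either zero or one of at most $4N^{14}$ fixed Rademacher sums. Each of these is subgaussian with variance proxy $a_1^2n$. Their expected maximum is at most

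$$a_1\sqrt{2n\log(4N^{14}+1)}\le C\sqrt n,$$

because $a_1=2^{-N-1}$.

For $s>r$, put $v(s)=1$ if $s-r\le2$. Otherwise let $v(s)$ be the largest power of two strictly below $s-r$. Then $v(s)\ge(s-r)/2$, and the maximality of $r$ gives $\Gamma_s(\omega)^2\le V_{s,v(s)}$. Therefore

$$\sum_{s>r}\Gamma_s(\omega)\le\Big(\sum_{s>r}v(s)^{-2}\Big)^{1/2}\Big(\sum_{s,v}v^2V_{s,v}\Big)^{1/2}.$$

The first factor is at most $\sqrt7$. The second does not depend on $\omega$ and has expectation at most $\sqrt{8n}$. Adding the two parts completes the proof. ∎

**Proof of Theorem 4.** First let $D\ge n$. Take $b=\lfloor\log_2D/(2C_0)\rfloor$ and $N=\lfloor c\log n\rfloor$. For small $c$ and large $n$,

$$N\le b,\qquad Nm_Nb\le n,\qquad N2^{C_0b}\le D.$$

For $l\in[b]$, let $U_{s,i,l}$ be the set of points of block $(s,i)$ whose symbol has $l$-th bit equal to one. Then

$$\max_{z\in U_{s,i,l}}f_\omega(z)=a_s\,\omega_{s,i,l},\tag{11}$$

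and the bits $\omega_{s,i,l}$ can be chosen freely.

*Encoders.* Label finitely many inputs by points of the construction. The encoder indexed by $\omega$ takes the value $f_\omega(z)$ at an input labeled $z$. It equals one at a special input $\mathbf e$ and vanishes elsewhere, in particular at a special input $\mathbf o$. We also include the encoder that vanishes everywhere except at $\mathbf e$.

By Lemma 4, this class has Rademacher complexity $\mathcal O(n^{-1/2})$. Its values lie in $[0,1]$. The identity $4uv=(u+v)^2-(u-v)^2$ and scalar contraction then give $\mathfrak R_n(\mathcal G)\le C/\sqrt n$.

We use the following consequence of the second and fourth binomial moments. If an event has probability $p\in[1/n,1/2]$ and empirical frequency $\hat p$, then

$$\mathbb E(p-\hat p)_+\ge c\sqrt{p/n}.\tag{12}$$

*Part (a).* For each $(s,i,l)$, take an anchor $\mathbf x$ whose perturbed versions are labeled by the points of $U_{s,i,l}$, with repetitions. Place the anchors so that the sets $\mathbf x+\Theta$ are disjoint. Use $\mathbf o$ as the positive and $\mathbf e$ as the negative. The score is then $-f(\mathbf x+\boldsymbol\theta)$, and by (11) the adversarial hinge loss is $1+a_s\omega_{s,i,l}$.

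Give this tuple probability $1/(Nm_sb)$. Set its bit to one exactly when its empirical frequency is below its probability. By (12), the expected gap is at least

$$c\sum_{s=1}^Na_sm_sb\,(nNm_sb)^{-1/2}=c\sqrt{Nb/n}.$$

*Part (b).* Draw $(i,l)$ uniformly from $[m_N]\times[b]$, and put $i_s=\lceil im_s/m_N\rceil$. Use $\mathbf e$ as the anchor and $\mathbf o$ as the positive, with no perturbation. Divide the negatives into $N$ groups of fixed sizes, and label the $s$-th group by $U_{s,i_s,l}$. The maximum of the negated scores in that group is $u_s=a_s\omega_{s,i_s,l}$.

Since $a_{s+1}=a_s/2$, the map $u\mapsto\sum_su_s$ is 2-Lipschitz in $\ell_\infty$ on $\prod_s\{0,a_s\}$. Extend it to a nonnegative 2-Lipschitz function on $\mathbb R^N$. Composing this extension with the group maxima defines the loss.

The loss is additive in the bits, and a given bit of scale $s$ is used with probability $1/(m_sb)$. Choosing the bits as in part (a) gives an expected gap of at least

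$$c\sum_{s=1}^Na_sm_sb\,(nm_sb)^{-1/2}=cN\sqrt{b/n}.$$

*Part (c), for $D\ge n$.* Give each tuple of part (a) probability $1/n$, and put the remaining mass on a tuple with zero loss. Set a bit to one exactly when its tuple is absent from the sample. This happens with probability at least $1/4$. The empirical risk is zero, and the expected population risk is at least $\sum_sa_s^2m_sb/(4n)=Nb/(4n)$.

*Part (c), for $D<n$.* Take $b=N=\lfloor c\log n\rfloor$, with $c$ so small that the construction has at most $\sqrt n$ points. For each point $z$, take an anchor all of whose perturbed versions are labeled $z$, with positive $\mathbf o$ and negative $\mathbf e$. Give this tuple probability $b/(4n)$, and put the remaining mass on a tuple with zero loss.

Each point is absent from the sample with probability at least $e^{-b/2}$. Fix a block and an address. Multinomial counts are negatively associated, so all $2^b$ symbols occur with probability at most $\exp(-(2/\sqrt e)^b)$. By a union bound, with probability at least $1/2$ every block and address have an absent symbol.

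On this event, choose $\omega$ one scale at a time. In each block, use a symbol that is absent for the address determined by the earlier scales. The empirical risk is zero, and the population risk is

$$\sum_sm_sa_s^2\,\frac b{4n}=\frac{Nb}{4n}\ge c\,\frac{\log^2n}n.$$

Since $\log(nD)\le2\log n$ in this case, the claim follows. ∎

**Proof of Theorem 5.** The ball has a net of mesh $1/(n\eta)$ with at most $(1+2n\eta\varepsilon)^d$ points. Under Assumption 1, the loss over the ball exceeds the loss over the net by at most $\xi/n$. Under Assumption 2, $\sqrt\ell$ is $\lambda$-Lipschitz. The loss over the ball is then at most twice the loss over the net, plus $2\lambda^2/n^2$. Applying Theorems 2 and 3 to the net proves the upper bounds.

For the lower bound, take $N=\lfloor c\log n\rfloor$ and $b=\lfloor Nd/C_0\rfloor$. Then $N\le b$ and $Nm_Nb\le n$. An $\ell_\infty$ ball of radius $\varepsilon$ contains a grid of spacing $2^{-N}\varepsilon$ with at least $2^{Nd}\ge2^{C_0b}$ points. Label the grid around each anchor as in Theorem 4(a), keeping the anchors and special inputs far apart.

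Extend each encoder by tent functions of radius $2^{-N-1}\varepsilon$ around the grid points and of radius $\varepsilon$ around $\mathbf e$. Since $a_s\le2^{-N-1}$, the encoders are $(1/\varepsilon)$-Lipschitz, and so $\eta\varepsilon\le1$. Evaluation at any input is a fixed multiple, between zero and one, of an evaluation in the original class. The bound on $\mathfrak R_n(\mathcal G)$ therefore persists. Identity (11) also persists, and the computation in Theorem 4(a) gives an expected gap of at least $c\sqrt{Nb/n}\ge c\sqrt d\,\log n/\sqrt n$. ∎
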